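\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}\ }
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathsf{R}}

\title{The bipartite travelling salesman problem on Van der Veen matrices: Arbitrary colourings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipartite travelling salesman problem (BTSP) asks for a shortest tour
through $n=2k$ cities, half of them blue and half of them red, along which the
colours alternate. On Van der Veen matrices it is known to be polynomially
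solvable if the cities are coloured by the parity of their indices, and NP-hard
if the first $k$ cities are blue. We extend both results to all colourings.
With each colouring we associate an integer $\rho$, its overlap, which equals
$1$ and $k$ in these two cases. We solve the BTSP on Van der Veen matrices in
$n^{O(\rho)}$ time. In particular, every periodic colouring is a polynomially
solvable case. Conversely, every colouring can encode the Hamiltonian path
problem on $\Omega(\rho)$ vertices, and under the Exponential Time Hypothesis
the exponent $O(\rho)$ cannot be replaced by $o(\rho)$.

\medskip\noindent{\bf Keywords.}
Combinatorial optimisation, bipartite travelling salesman problem, Van der Veen
matrix, polynomially solvable case, dynamic programming.
\end{abstract}

\section{Introduction}

An instance of the \emph{travelling salesman problem} (TSP) is a matrix of
distances between $n$ cities, and a solution is a shortest closed route through
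all of them. The problem is NP-hard, but it becomes tractable when the matrix
satisfies suitable linear inequalities. Many such classes of matrices are
described in~\cite{BSurv,DKTW}. One of them is due to Van der Veen~\cite{Veen}.

In the \emph{bipartite travelling salesman problem} (BTSP) the input also
contains a \emph{colouring}, which makes $k$ of the $n=2k$ cities blue and the
other $k$ red. Only tours in which every edge joins a blue and a red city are
allowed.
\medskip

{\bf Motivation and previous work.}
The BTSP models a crane or a robot arm that carries one item at a time, and so
alternates between pick-up and delivery positions (see~\cite{DKW} for
references). Its first solvable cases came from the shoelace
problem~\cite{Halton,Mis,DW2014}, where one fixed tour is always optimal.
Garc\'{\i}a and Tejel~\cite{Garcia} gave an $O(n^6)$ algorithm for matrices with
the quadrangle (Kalmanson) property. It works for every colouring.

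Deineko, Klinz and Woeginger~\cite{DKW} found that on Van der Veen matrices the
colouring matters. Their main theorem concerns the \emph{even-odd} colouring,
whose blue cities are $1,3,\ldots,n-1$. For this colouring some optimal tour is
pyramidal, and it can be computed in $O(n^2)$ time. They also proved
NP-hardness when the blue cities are $1,2,\ldots,k$. We know of no
result on this class of matrices for the other colourings.
\medskip

{\bf Contribution and organisation of the paper.}
We show that the complexity is governed by one easily computed number, the
\emph{overlap} $\rho$ of the colouring, which is defined in~(\ref{eq:rho}). Our
main result, Theorem~\ref{theo:main}, solves the BTSP on Van der Veen matrices
in $n^{O(\rho)}$ time for every colouring. The even-odd colouring has $\rho=1$.
The overlap is also bounded for every fixed periodic pattern of colours, for
exponentially many aperiodic colourings, and for all colourings that differ from
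these in a bounded number of cities. Pyramidal tours no longer suffice in
these cases. We use instead a dynamic programme over the arcs of the cyclic
order $1,3,5,\ldots,6,4,2$.

Two lower bounds complement the algorithm. First, \emph{every} colouring of large
overlap is hard (Theorem~\ref{theo:hard}). For example, if the two colours are
interchanged in the second half of the even-odd colouring, the problem is
already NP-hard. Second, under the Exponential Time Hypothesis the exponent has
to grow linearly with $\rho$ (Theorem~\ref{theo:eth}).

Several tools are borrowed. Our exchange steps belong to the tour improvement
technique~\cite{BSurv}, which is also used in~\cite{DKW}. Counting blue minus
red points along a circle is standard in matching under the quadrangle
inequality~\cite{Aggarwal,Buss}. The passage from a shallow circular drawing to
a triangulation with rarely crossed diagonals follows ideas from graph
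drawing~\cite{Firman,HIMW}. The main work here is to prove that some optimal tour
has such a drawing.

Section~\ref{sec:def} introduces the overlap and an uncrossing inequality.
Section~\ref{sec:main} contains the hardness result and the algorithm.
Section~\ref{sec:eth} bounds the exponent from below, and
Section~\ref{sec:concl} lists what remains open.

\section{Definitions and preliminaries}\label{sec:def}

The cities are $1,\ldots,n$, where $n=2k\ge4$. A symmetric matrix $C=(c_{ij})$
is a \emph{Van der Veen matrix} if
\begin{equation}\label{eq:vdv}
c_{ij}+c_{j+1,m}\le c_{im}+c_{j,j+1}\qquad\mbox{whenever } 1\le i<j<j+1<m\le n.
\end{equation}
We write $\chi(i)=1$ if city $i$ is blue and $\chi(i)=-1$ if it is red, and
$\chi(A)=\sum_{i\in A}\chi(i)$. A set $A$ is \emph{balanced} if $\chi(A)=0$.
Colourings are also written as words in $\B$ and $\R$. From now on, edges and
tours always alternate between the colours.

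For $0\le t\le n$ let
\[
u_t=\sum_{i\le t,\ i\ \mathrm{odd}}\chi(i),\qquad
v_t=-\sum_{i\le t,\ i\ \mathrm{even}}\chi(i).
\]
These two walks move in steps of at most one, start at $0$, and end at the same
value. Hence $L_t=\{u_j,v_j: j\le t\}$ and $R_t=\{u_j,v_j: j\ge t\}$ are
intervals of integers, and both contain $u_t$ and $v_t$. The \emph{overlap} of
$\chi$ is
\begin{equation}\label{eq:rho}
\rho=\max_{0\le t\le n}|L_t\cap R_t|-1 .
\end{equation}
Since $u_1\ne v_1$, we have $\rho\ge1$. Here are some examples.
\begin{itemize}
\item The colourings $(\B\R)^k$, $\B^k\R^k$ and $(\B\R)^m(\R\B)^m$ have overlap
$1$, $k$ and $m$, respectively.
\item Concatenate any balanced blocks of length at most $p$, each with at least
as many blue as red cities in its odd positions. At the block boundaries $u$
and $v$ agree and do not decrease, and inside a block they move by at most $p/2$.
Hence $\rho\le p$. Up to interchanging the colours, this includes every repetition
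of a single balanced block, such as $(\B\B\R\R)^m$.
\item Exchanging the colours of a blue and a red city changes each $u_t$ and
$v_t$ by at most $2$, and so changes $\rho$ by at most $4$.
\end{itemize}

A tour is \emph{pyramidal} if it increases from $1$ to $n$ and then decreases.
Such tours can fail to be optimal even for $\rho=1$. Take the colouring
$\B\R\B\R\R\B$ and the Van der Veen matrix with $c_{14}=c_{16}=1$, $c_{35}=-1$
and all other distances $0$. Both pyramidal tours have length $0$, while
$\langle1,2,6,4,3,5,1\rangle$ has length $-1$.

The ends of an edge $e$ are denoted by $\ell(e)<r(e)$. The \emph{sign} of $e$ is
$\chi(\ell(e))$, and $\sigma(F)$ is the sum of the signs in an edge set $F$. For
a given tour, $E_t$ is the set of its edges with $\ell(e)\le t<r(e)$. Counting
the edge ends at the cities $1,\ldots,t$ gives
\begin{equation}\label{eq:cut}
\sigma(E_t)=2(u_t-v_t).
\end{equation}

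The \emph{height} of city $i$ is $\eta(i)=i$ for odd $i$ and $\eta(i)=-i$ for even
$i$. An edge $f$ is \emph{above} an edge $e$, and $e$ is \emph{below} $f$, if
$\eta(\ell(f))>\eta(\ell(e))$. Place the cities on a circle $Z$ in the order of
their heights, $n,\ldots,4,2,1,3,\ldots,n-1$. Two edges \emph{cross} if their
four ends are distinct and alternate on $Z$. Every set $\{1,\ldots,t\}$ is an arc
of $Z$, which gives the following rule.
\begin{quote}
Edges $e,f$ with $r(e)<r(f)$ cross if and only if $\ell(f)<r(e)$ and either
$r(e)$ is odd and $f$ is above $e$, or $r(e)$ is even and $f$ is below $e$.
\end{quote}
Two crossing edges of opposite signs are \emph{in conflict}. To \emph{uncross}
them is to replace them by $\{\ell(e),\ell(f)\}$ and $\{r(e),r(f)\}$. Each of
these pairs again has one city of each colour. The next lemma restates, in terms
of $Z$, a telescoping argument of the kind used in~\cite{DKW,Veen}.

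\begin{lemma}\label{lem:uncross}
In a Van der Veen matrix, uncrossing two edges does not increase their total
length. It strictly decreases the sum of their spans $r(e)-\ell(e)$.
\end{lemma}
\proof
Subtracting $w_i+w_j$ from every $c_{ij}$ affects neither (\ref{eq:vdv}) nor the
assertion, so we may assume $c_{j,j+1}=0$ for all $j$. Then (\ref{eq:vdv}) reads
$c_{im}\ge c_{ij}+c_{j+1,m}$. In particular $c_{im}\ge c_{i+2,m}$ and
$c_{im}\ge c_{i,m-2}$ for $m-i\ge3$, and so $c_{im}\ge0$ if $m-i$ is odd.

Let the four ends be $i<j<l<m$. The new edges are $\{i,j\}$ and $\{l,m\}$. If
$l-j$ is even, the crossing edges are $\{i,l\}$ and $\{j,m\}$, and we have
$c_{il}\ge c_{ij}$ and $c_{jm}\ge c_{lm}$. If $l-j$ is odd, they are $\{i,m\}$
and $\{j,l\}$, and we have $c_{im}\ge c_{ij}+c_{j+1,m}\ge c_{ij}+c_{lm}$ and
$c_{jl}\ge0$. In both cases the sum of the spans drops by $2(l-j)$.
\qed

The Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT on
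$\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Its strong form
(SETH) implies that for no $\delta<1$ can CNF-SAT be solved in time
$2^{\delta\nu}$ times a polynomial~\cite{IP,IPZ}.

\section{Complexity results for arbitrary colourings}\label{sec:main}

We treat large overlap first. It is NP-complete to decide whether a bipartite
graph with sides $\{x_1,\ldots,x_{p-1}\}$ and $\{y_1,\ldots,y_{p-1}\}$ has a
Hamiltonian path from $x_1$ to $y_1$, and under ETH this cannot be done in time
$2^{o(p)}$ (cf.~\cite{Garey,IPZ}).

\begin{theorem}\label{theo:hard}
Let $G$ be such a graph, with $p\ge3$, and let $\chi$ be any colouring with
$\rho\ge4p$. In polynomial time one can construct a threshold and a Van der Veen
matrix with non-negative integer entries of size $O(p^2)$, such that some tour
has length at most the threshold if and only if $G$ has a Hamiltonian path from
$x_1$ to $y_1$.
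\end{theorem}
\proof
We first find an index $t$ and a balanced set $A$ whose parts $A_1=A\cap[1,t]$
and $A_2=A\setminus A_1$ satisfy $|\chi(A_1)|=p$. If $|u_t-v_t|=p$ for some $t$,
let $A$ consist of all cities. Otherwise $|u_j-v_j|<p$ for all $j$. Choose $t$
attaining (\ref{eq:rho}). One end of $L_t\cap R_t$ has distance at least $2p$
from $u_t$. Hence there are $t'<t<t''$ with $u_{t'}=u_{t''}=u_t\pm p$, and we let
$A$ consist of the odd cities in $(t',t'']$. By symmetry of the colours we assume
$\chi(A_1)=p$. Put $N=2p$ in the first case and $N=2p-1$ in the second.

For $i\in A_1$ and $m\in A_2$ define
\begin{align*}
a(i)&=\min\{p,\ 1+|\{j\in A_1: j>i,\ j\mbox{ blue}\}|\},\\
b(m)&=\min\{p,\ 1+|\{j\in A_2: j<m,\ j\mbox{ red}\}|\}.
\end{align*}
For $q<p$ exactly one blue city has $a(i)=q$ and exactly one red city has
$b(m)=q$. We identify them with $x_q$ and $y_q$. Let $\delta_{ab}=0$ if $x_ay_b$ is an
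edge of $G$ or $(a,b)\in\{(1,p),(p,1),(p,p)\}$, and let $\delta_{ab}=1$ otherwise.
Put $T=2p(p-1)+2p(N-2p+2)$ and $M=T+1$. The distances are
\[
c_{im}=a(i)+b(m)+\delta_{a(i),b(m)}\qquad(i\in A_1,\ m\in A_2),
\]
$M$ for the pairs with exactly one city in $A$, and $0$ for all other pairs. The
threshold is $T$ in the first case and $T+2M$ in the second.

We check (\ref{eq:vdv}). All entries lie in $[0,M]$. As $a+b+\delta_{ab}$ is
non-decreasing in $a$ and $b$, we have $c_{i'm'}\le c_{im}$ for cities
$i\le i'<m'\le m$ of $A$. If $A$ contains all cities, at most one term on the
left of (\ref{eq:vdv}) is non-zero, and this term is at most $c_{im}$. In the
second case let $j$ be odd, so that $j+1\notin A$; even $j$ is symmetric.
\begin{itemize}
\item[(a)] If $j\notin A$, then at most one of $i,m$ is in $A$, and both sides
equal $M\,|\{i,m\}\cap A|$.
\item[(b)] If $j\in A$ and $m\notin A$, the left side is $c_{ij}\le M=c_{j,j+1}$.
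\item[(c)] If $j,m\in A$, then $c_{j+1,m}=c_{j,j+1}$ and $c_{ij}\le c_{im}$.
\end{itemize}

Consider a tour within the threshold. In the second case exactly two of its edges
leave $A$, and since $A$ is balanced, exactly one of them leaves from a blue
city. At least $2p$ edges leave $A_1$ from blue cities. So in both cases at least
$N$ edges join blue cities of $A_1$ to $A_2$. Every city is used at most twice,
so these edges cost at least $T$. Equality requires that they include both edges
at every vertex of $G$, and that $\delta=0$ on all of them. The tour then induces
a union of paths in $G$ in which all vertices except $x_1$ and $y_1$ have degree
two. This is a Hamiltonian path from $x_1$ to $y_1$.

Conversely, take such a path. The remaining cities of $A_1$ can be arranged in a
path of length $0$ with blue ends, which we attach to $y_1$. Those of $A_2$ form
a path with red ends, which we attach to $x_1$. We close the tour by one edge in
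the first case, and by a path through the cities outside $A$ in the second. Its
length equals the threshold.
\qed

We now turn to the main result.

\begin{theorem}\label{theo:main}
The BTSP with an $n\times n$ Van der Veen matrix and an arbitrary colouring of
overlap $\rho$ can be solved in $n^{O(\rho)}$ time.
\end{theorem}
\proof
All constants hidden in $O(\cdot)$ are absolute. Among the optimal tours, let
$\tau$ have the smallest sum of spans. We will split $Z$ recursively into arcs,
each of which is left by only $O(\rho)$ edges of $\tau$. Dynamic programming then
finds an optimal tour.

Orient $\tau$. An edge is \emph{forward} if it is traversed from $\ell(e)$ to
$r(e)$, and \emph{backward} otherwise. Two edges of the same direction have
different left ends and different right ends. Let $d(F)$ be the number of forward
edges minus the number of backward edges in $F$.

\head{Claim 1.} Two edges of $\tau$ that are in conflict have opposite
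directions. Uncrossing them splits $\tau$ into two cycles, and no edge of one
cycle is in conflict with an edge of the other.

\head{Proof of Claim 1.}
Uncrossing two edges of the same direction gives a tour, which by
Lemma~\ref{lem:uncross} contradicts the choice of $\tau$. For opposite directions
we get two cycles (possibly doubled edges). Uncrossing a conflict between the
cycles would merge them into a tour, with the same contradiction.
\medskip

In particular, two conflicts never interleave along $\tau$. So the graph of
conflicts on the edges of $\tau$ is outerplanar and contains no $K_{3,3}$.

A \emph{level} is a number $s\in\mathbb{Z}+\frac12$. For a fixed level, split
$E_t$ into
\[
U_t=\{e\in E_t:\eta(\ell(e))>s\},\qquad D_t=\{e\in E_t:\eta(\ell(e))<s\}.
\]
An edge of $\tau$ is \emph{rising} if $\eta(\ell(e))<s<\eta(r(e))$, and
\emph{falling} if $\eta(\ell(e))>s>\eta(r(e))$. In either case it is
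\emph{passing}, and $r(e)>|s|$. Rising edges have odd right ends and falling
edges have even right ends.

A \emph{window} consists of two edges $e_1,e_2$ of the same sign and direction,
both rising or both falling, such that $t_1=r(e_1)<t_2=r(e_2)$ and at most $11$
passing edges have their right end in $[t_1,t_2]$.

\head{Claim 2.} Consider a window of sign $\varepsilon$. If it is rising, then
$\varepsilon\,\sigma(U_{t_1})\ge-O(1)$. If it is falling, then
$\varepsilon\,\sigma(D_{t_1})\ge-O(1)$.

\head{Proof of Claim 2.}
Claim~1 and the crossing rule are unaffected by interchanging the colours, by
reversing $\tau$, and by negating the heights while interchanging the words odd
and even. So assume that $e_1$ and $e_2$ are positive, forward and rising. The
notation of this proof will be used again in Claim~4.

Let $W$ be the set of odd cities strictly between $t_1$ and $t_2$. Let $H$
consist of the edges of $\tau$ with
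\[
\eta(\ell(e))>s,\qquad \ell(e)\in[1,t_1)\cup W,\qquad r(e)\in W\cup(t_2,n].
\]
An edge of $H$ is a \emph{left} edge if $\ell(e)<t_1$, a \emph{right} edge if
$r(e)>t_2$, and an \emph{inner} edge if it is neither. For $t_1\le t<t_2$ put
$S_t=H\cap U_t$. Thus $S_{t_1}$ is the set of left edges and $S_{t_2-1}$ is the
set of right edges. An edge outside $H$ is \emph{exceptional} if it meets $W$ or
lies in one of these sets $U_t$. Such an edge meets $t_1$ or $t_2$, or it is a
passing edge with right end in $[t_1,t_2]$. So there are $O(1)$ exceptional edges.

Every left edge crosses $e_1$, and every right edge crosses $e_2$. By Claim~1,
negative left edges and negative right edges are backward.

Cut $\tau$ at all cities outside $W$, and call the resulting paths that contain
an edge of $H$ \emph{pieces}. The first and last edges of a piece are left, right
or exceptional, and its other edges are inner. A \emph{left loop} is a piece that
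begins with a forward (hence positive) left edge and ends with a negative left
edge. A \emph{right loop} begins with a negative right edge and ends with a
forward (hence positive) right edge.

Let $f_1,\ldots,f_q$ be the negative left edges, in the order in which $\tau$
meets them after $e_1$. Cut the path $\tau-e_1$ immediately after each $f_i$.
This gives \emph{sections} $Q_1,\ldots,Q_{q+1}$, where $Q_i$ ends with $f_i$ for
$i\le q$. Each piece lies in one section. Since $e_1$ is in conflict with all
$f_i$ and conflicts do not interleave, we have:
\begin{equation}\label{eq:sections}
\parbox{0.8\textwidth}{A conflict between different sections is between some
$f_i$ and an edge of $Q_{i+1}$.}
\end{equation}
Let $Q=Q_j$ be the section containing $e_2$. A negative right edge is in conflict
with $e_2$, so by (\ref{eq:sections}) it lies in $Q$ or equals $f_{j-1}$.

\head{Statement I.} All but $O(1)$ negative left edges lie in left loops, and all
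but $O(1)$ negative right edges lie in right loops.

\head{Proof of Statement I.}
Discard the $O(1)$ pieces with an exceptional edge. A remaining piece which has a
negative left or right edge and is not a loop begins with a backward right edge
and ends with a backward left edge. If both are negative, the piece ends with
$f_{j-1}$ or $f_j$, so this happens at most twice.

Suppose that two such pieces have left edges of one sign and right edges of the
other sign. Each of them has a backward edge in every $S_t$. Follow the lowest
backward edge of the two pieces in $S_t$ as $t$ runs from $t_1$ to $t_2-1$. New
edges enter $S_t$ above all old ones, so the lowest edge changes only when its
right end in $W$ is reached. It is then succeeded by the second lowest, which
crosses it and therefore has the same sign by Claim~1. So the sign never changes,
a contradiction. Each of the two mixed sign patterns thus occurs at most once.
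This proves Statement~I.
\smallskip

A left loop contributes $0$ to $\sigma(S_{t_1})$. Hence
$\sigma(U_{t_1})\ge-O(1)$, which is Claim~2.
\medskip

The next claim is the only place where the definition of $\rho$ is used.

\head{Claim 3.} For every level and every $t$, both $|\sigma(U_t)|$ and
$|\sigma(D_t)|$ are at most $2\rho+O(1)$.

\head{Proof of Claim 3.}
By (\ref{eq:cut}) we may define
\[
\varphi_t=2u_t-\sigma(U_t)=2v_t+\sigma(D_t).
\]
We first show that
\begin{equation}\label{eq:future}
2\min R_t-O(1)\le\varphi_t\le2\max R_t+O(1).
\end{equation}
By symmetry of the colours it is enough to prove the lower bound. If $t<|s|$, then
$U_t$ or $D_t$ is empty and the bound is clear. So let $t>|s|$.

Give a falling edge its sign as weight, and a rising edge the opposite of its
sign. For $i>|s|$, the difference $\varphi_i-\varphi_{i-1}$ is the total weight of
the passing edges with right end $i$. Indeed, for odd $i$ the term $2u$ grows by
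$2\chi(i)$, and each of the two edges at $i$ adds $\chi(i)$ to $\sigma(U)$ unless
it is rising. For even $i$ the walk $u$ is constant, and $U$ loses just the
falling edges that end at $i$.

List the passing edges with $r(e)>t$ by increasing right end. Their total weight
is $2u_n-\varphi_t$. Since $u_n\in R_t$, we may assume that this is at least $9$.
Take the last position in the list, possibly its beginning, at which the partial
sum is $0$. At least five of the next nine edges have weight $+1$, that is, they
are negative rising or positive falling edges. Two of these five are of the same
kind and have the same direction. They form a window, with $t_1>t$ and
$\varphi_{t_1}\le\varphi_t+9$. Claim~2 gives $\varphi_{t_1}\ge2u_{t_1}-O(1)$ in
the rising case and $\varphi_{t_1}\ge2v_{t_1}-O(1)$ in the falling case. This
proves (\ref{eq:future}).

Now list the odd cities above $t$ in increasing order, followed by the even
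cities above $t$ in decreasing order. For an initial segment $J$ of this list let
$V=\{e\in E_t:r(e)\in J\}$. The renumbering $i\mapsto n+1-i$ preserves
(\ref{eq:vdv}) and all spans, so (\ref{eq:future}) also holds for the renumbered
tour. The renumbering reverses all signs and turns $V$ into a set of the form
$D_{n-t}$. The new walks are $u'_{n-t}=v_t-u_n$ and $v'_{n-t}=u_t-u_n$. Hence
\begin{equation}\label{eq:past}
2\min L_t-O(1)\le2u_t-\sigma(V)\le2\max L_t+O(1).
\end{equation}
Choose $J$ so that $|V|$ and $|U_t|$ differ by at most one, and put
$X=U_t\setminus V$ and $Y=V\setminus U_t$. The left ends of $Y$, the left ends of
$X$, the right ends of $Y$ and the right ends of $X$ lie in four consecutive arcs
of $Z$. So every edge of $X$ crosses every edge of $Y$. Writing $+$ and $-$ for
the positive and negative parts, the absence of $K_{3,3}$ gives
\[
|X^+|-|Y^+|\le\min\{|X^+|,\ |Y^-|+1\}\le3,
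\]
and the same holds with $X$ and $Y$ interchanged. Therefore
$\sigma(V)=\sigma(U_t)+O(1)$.

By (\ref{eq:future}) and (\ref{eq:past}), the number $\varphi_t/2$ is within
$O(1)$ of $L_t\cap R_t$. This interval has length at most $\rho$ and contains
$u_t$ and $v_t$. Claim~3 follows.

\head{Claim 4.} Every rising window contains an index $t$, $t_1\le t<t_2$, with
$|U_t|=O(\rho)$. The same holds for falling windows and $D_t$.

\head{Proof of Claim 4.}
We use the normalisation and notation of Claim~2. By Statement~I and Claim~3, only
$O(\rho)$ left and right edges lie outside loops. So only $O(\rho)$ pieces are not
loops. All right loops lie in $Q$, and $Q$ contains at most one left loop. Split
the pieces into three families:
\begin{itemize}
\item $\cA$, the pieces outside $Q$, which have $O(\rho)$ right edges in total;
\item $\cB$, the pieces in $Q$ other than right loops, of which there are $O(\rho)$;
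\item $\cC$, the right loops.
\end{itemize}
We use the same letters for their edge sets.

\head{Statement II.} Edges $g,h$ in different sections with $\ell(g)\in W$ and
$r(h)\in W$ are not in conflict.

\head{Proof of Statement II.}
Suppose they are. As $g$ is not a left edge, (\ref{eq:sections}) gives $h=f_i$
and $g\in Q_{i+1}$, and $g$ is positive. The odd cities strictly between $t_1$ and
$r(h)$ form an arc of $Z$ that contains no end of $h$. Since $g$ crosses $h$, this
arc contains $\ell(g)$ but not $r(g)$. So $g$ crosses the edge $\{t_1,r(h)\}$,
which is negative because $t_1$ is red. Uncrossing $e_1$ and $h$ creates this edge
in one cycle and leaves $g$ in the other. This contradicts Claim~1.

\head{Statement III.} Let $z\in W$ lie on the piece $P$. If $P\in\cC$, then
$|d(\cA^+\cap S_z)|=O(\rho)$. If $P\in\cA$, then $|d(\cB^+\cap S_z)|=O(\rho)$.

\head{Proof of Statement III.}
Let $\cF=\cA$ in the first case and $\cF=\cB$ in the second. No piece of $\cF$
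lies in the section of $P$. For $X\subseteq W$ let $\psi(X)$ be the number of
positive edges of $\cF$ entering $X$ minus the number leaving $X$. The function
$\psi$ is additive. Pieces begin and end outside $W$, so the same count for the
negative edges gives $-\psi(X)$. Consequently:
\begin{equation}\label{eq:psi}
\parbox{0.8\textwidth}{If all but $m$ of the edges of $\cF$ with exactly one end in
$X$ have the same sign, then $|\psi(X)|\le m$.}
\end{equation}
Put $W_z=\{x\in W:x>z\}$. Apart from right and exceptional edges, the edges with
exactly one end in $W_z$ are those of $S_z$, and they enter $W_z$ if and only if
they are forward. Since $\cF$ has $O(\rho)$ right edges, we get
$d(\cF^+\cap S_z)=\psi(W_z)+O(\rho)$.

Let $g=\{z,z'\}$, $z<z'$, be an inner edge of $P$. Every edge of $\cF$ with
exactly one end in $W_z\setminus W_{z'}$ crosses $g$, and so has the sign of $g$
by Statement~II. By (\ref{eq:psi}), $\psi(W_z)=\psi(W_{z'})$. Thus $\psi(W_z)$ is
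the same for all $z\in W$ on $P$, and we may take $z$ on the first edge $g$ of $P$.

Consider the edges $h$ of $\cF$ with exactly one end in $W_z$. If $P\in\cC$, then
$g$ is a right edge with $\ell(g)=z$. All but $O(\rho)$ of the edges $h$ satisfy
$\ell(h)<z<r(h)\in W$, and so they cross $g$. If $P\in\cA$, then all but $O(\rho)$
of the edges $h$ are inner, because $\cB$ has $O(\rho)$ pieces. These also cross
$g$, since $g$ joins $z$ to a city outside $W$. In both cases Statement~II shows
that these edges have the sign of $g$. Now (\ref{eq:psi}) gives
$|\psi(W_z)|=O(\rho)$, which proves Statement~III.
\smallskip

Let $K_t$ be the set of positive forward edges of $S_t$ that have no negative
forward edge of $S_t$ below them. Call $t$ \emph{clean} if $K_t$ contains all
positive forward edges of $S_t$, and $S_t$ has at most one negative forward edge.
The indices $t_1$ and $t_2-1$ are clean.

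\head{Statement IV.} If $K_t\ne K_{t-1}$, then $t\in W$, the index $t$ is clean,
and the two sets differ in a single edge, which meets $t$.

\head{Proof of Statement IV.}
The set $S_t$ changes only at cities $t\in W$. At most one forward edge $f$ is
removed there, and at most one forward edge $g$ is added, above all old edges. The
forward edges of $S_{t-1}$ above $f$ cross $f$, so they have its sign.

If $t$ is blue, then $f$ is negative and $g$ is positive. The removal of $f$ does
not affect $K$, and $g$ joins $K$ only if $S_t$ has no negative forward edge. If
$t$ is red, then $f$ is positive and $g$ is negative. The addition of $g$ does not
affect $K$. If $f\in K_{t-1}$, then $S_{t-1}$ has no negative forward edge, either
below or above $f$. This proves Statement~IV.
\smallskip

For all $t$ we have $|\sigma(S_t)|=O(\rho)$ by Claim~3. We also have
$|d(S_t)|=O(\rho)$, since a loop contributes $0$ to $d(E_t)$ and any other piece
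contributes $0$ or $\pm1$. Let $t$ be clean, and let $S_t$ have $b^+$ positive and
$b^-$ negative backward edges. Then $|K_t|+b^+-b^-$ and $|K_t|-b^+-b^-$ are both
$O(\rho)$ in absolute value. So $b^+=O(\rho)$, and for $\cF\in\{\cA,\cB\}$ we get
\begin{equation}\label{eq:clean}
|S_t|\le2|K_t|+O(\rho),\qquad |K_t\cap\cF|\le d(\cF^+\cap S_t)+O(\rho).
\end{equation}

Let $t''$ be the first index at which $K_t$ meets $\cC$. Then $t''>t_1$, and
Statements~III and~IV together with (\ref{eq:clean}) give
$|K_{t''}\cap\cA|=O(\rho)$. If there is no such index, put $t''=t_2-1$. The same
bound then holds because $\cA$ has $O(\rho)$ right edges.

Let $t'\le t''$ be the last index with $K_{t'}\cap\cA\ne K_{t'-1}\cap\cA$, or
$t'=t_1$ if there is none. Then $t'$ is clean, $|K_{t'}\cap\cA|=O(\rho)$ and
$|K_{t'}\cap\cC|\le1$. Moreover $|K_{t'}\cap\cB|=O(\rho)$. For $t'=t_1$ this holds
because $\cB$ has $O(\rho)$ left edges. Otherwise $t'$ lies on a piece of $\cA$,
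and Statement~III and (\ref{eq:clean}) apply. Thus $|K_{t'}|=O(\rho)$, and
(\ref{eq:clean}) gives $|U_{t'}|\le|S_{t'}|+O(1)=O(\rho)$. This proves Claim~4.

\head{Claim 5.} The circle $Z$ can be split into two arcs, each of these into two
arcs, and so on down to single cities, in such a way that for every arc at most
$w=O(\rho)$ edges of $\tau$ have exactly one end in it.

\head{Proof of Claim 5.}
Take the rectangle $[\frac12,n+\frac12]\times[-n-\frac12,n+\frac12]$. Put city $i$
at abscissa $i$, on the upper side if $i$ is odd and on the lower side if $i$ is
even. The cities then appear on the boundary in the order of $Z$. Draw each edge
$e$ of $\tau$ as a curve that runs vertically from $\ell(e)$ to the ordinate
$\eta(\ell(e))$, horizontally to the abscissa $r(e)$, and vertically to $r(e)$.
Consider the square grid on the points $(t+\frac12,s)$ of the rectangle, where $t$
is an integer and $s$ is a level. The cost of a grid edge is the number of curves
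that cross it, which is at most two.

We show that every grid point $(t+\frac12,s)$ reaches the boundary at cost
$O(\rho)$. Walking straight up costs $|U_t|$, and walking straight down costs
$|D_t|$. If $t<|s|$, one of these is zero. Otherwise walk to the right. The curves
crossed on the way are those of the passing edges, each at the abscissa of its
right end. If there are fewer than nine, walk to the right side. If not, two of
the first nine agree in sign, in direction, and in being rising or falling. They
form a window. Walk to the index given by Claim~4, and from there straight up or
down.

The cities divide the boundary of the grid into $n$ paths of cost zero, the
\emph{gaps}. Grow a forest of cheapest paths from the boundary, and then add a
diagonal to each grid square. Contract every gap, together with the trees rooted
in it, to one vertex. The result is a plane multigraph whose $n$ vertices all lie
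on its outer cycle and whose inner faces have at most three sides. Deleting loops
and parallel edges leaves a triangulation of the $n$-gon of gaps.

Two gaps that are adjacent in this triangulation are joined by a grid path of
cost $O(\rho)$. Every edge of $\tau$ whose ends are separated on $Z$ by the two
gaps has to cross this path. Rooting the triangulation at one of its sides gives
the required splitting, and proves Claim~5.

\head{The algorithm.}
A \emph{state} is a proper arc $A$ of $Z$ together with at most $w/2$ pairs of
cities of $A$. For each state we store the shortest system found so far of
disjoint alternating paths that cover $A$ and have these pairs as their ends. A
single city counts as a path with equal ends.

We process the arcs by increasing size, starting from single cities. For an arc
$A$ we try every split into two arcs, every pair of stored systems on them, and
every set of at most $w$ edges joining ends of the first system to ends of the
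second. If the union is a system of at most $w/2$ paths, we update its state.
Finally we do the same for all splits of $Z$, keep the unions that are tours, and
output the shortest one.

There are $n^{O(w)}$ states and combinations. Whether a combination is valid, and
which state it yields, depends only on the two states and the added edges. On
every arc of Claim~5 the tour $\tau$ induces at most $w/2$ paths. By induction,
the system stored for the corresponding state is no longer than these paths. So
the output is no longer than $\tau$.
\qed

The two theorems apply to any prescribed sequence of colourings.

\begin{corollary}\label{cor:seq}
For every even $n$ let $\chi_n$ be a colouring of overlap $\rho_n$, computable in
time polynomial in $n$. The BTSP on Van der Veen matrices with these colourings
has the following properties.
\begin{itemize}
\item[(a)] It is polynomially solvable if $\rho_n$ is bounded.
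\item[(b)] It is strongly NP-hard if $\rho_n\ge n^{\varepsilon}$ for some
$\varepsilon>0$ and all large $n$.
\item[(c)] Under ETH, it is not polynomially solvable if $\rho_n/\log n\to\infty$,
and it is not NP-hard if $\rho_n=n^{o(1)}$.
\end{itemize}
\end{corollary}
\proof
Theorem~\ref{theo:main} gives (a). For $\rho_n=n^{o(1)}$ it gives the running time
$2^{n^{o(1)}}$, which under ETH is impossible for an NP-hard problem. For the
other assertions apply Theorem~\ref{theo:hard} with the least $n$ such that
$\rho_n\ge4p$. This $n$ is $p^{O(1)}$ in (b), and it is $2^{o(p)}$ if
$\rho_n/\log n\to\infty$.
\qed

\section{A lower bound on the exponent}\label{sec:eth}

Theorem~\ref{theo:hard} leaves room for a running time such as
$2^{O(\rho)}n^{O(1)}$. We exclude this by a reduction from satisfiability, which
uses the familiar device of splitting the variables into groups (cf.~\cite{PW}).

\begin{theorem}\label{theo:eth}
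Under ETH, the BTSP on Van der Veen matrices cannot be solved in time
$f(\rho)\,n^{o(\rho)}$ for any function $f$. Under SETH, for every fixed
$\rho\ge3$ and $\varepsilon>0$, the instances of overlap $\rho$ cannot be solved in
time $O(n^{2\rho-4-\varepsilon})$.
\end{theorem}
\proof
We use the colourings $\B^q(\B\R)^N\R^q$ with $q\ge2$ and $N\ge1$. The two walks
first move apart, then move in a common direction, and finally meet. So
$L_t\cap R_t=[v_t,u_t]$ for all $t$, and $\rho=q+1$.

We will declare some positive edges \emph{compulsory} and some other positive
edges \emph{optional}. Put $c_{im}=2|i-m|+\delta_{im}$, where $\delta_{im}$ is $0$
on compulsory edges, $1$ on optional edges and $2$ otherwise. The matrix $2|i-m|$
satisfies (\ref{eq:vdv}) with slack $4$, so $C$ is a Van der Veen matrix. By
(\ref{eq:cut}), the sum of the spans of a tour is
$\sum_t|E_t|\ge2\sum_t(u_t-v_t)$, with equality if all its edges are positive.
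Hence, if there are $\kappa$ compulsory edges, every tour has length at least
$4\sum_t(u_t-v_t)+n-\kappa$. Equality holds if and only if the tour is
\emph{good}, meaning that it uses all compulsory edges and otherwise only optional
ones.

A \emph{node} is a blue city followed by a red city, joined by a compulsory edge.
We write $x\to x'$ for the edge from the blue city of $x$ to the red city of a
later node $x'$, and call it a \emph{link}. A single blue city may take the place
of $x$, and a single red city that of $x'$. In a good tour every node sends one
link and receives one link.

Take a CNF formula with $\nu$ variables and $m$ clauses, and split the variables
evenly into $g=2q-2$ groups. Number the pairs consisting of a group and a truth
assignment to it by $\pi=1,\ldots,P$. \emph{Layer} $j$ is a sequence of nodes
$x_{j,1},z_{j,1},\ldots,x_{j,P},z_{j,P}$. The cities are arranged in this order:
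\begin{itemize}
\item blue cities $a_1,\ldots,a_{q-1},\alpha_1$, and then one start node for each group;
\item the layers $1,\ldots,m$, with a blue city $\alpha_{j+1}$ and a red city
$\omega_j$ between layers $j$ and $j+1$;
\item one end node for each group, and then red cities $\omega_m,b_1,\ldots,b_{q-1}$.
\end{itemize}
This colouring has the required form. Write $z_{j,0}=\alpha_j$, and write
$x_{0,\pi}$ and $x_{m+1,\pi}$ for the start node and the end node of the group of
$\pi$. The compulsory links are $\alpha_j\to\omega_j$ and $z_{j,P}\to\omega_j$,
the links from $a_i$ to the start nodes of groups $2i-1$ and $2i$, and the links
to $b_i$ from the end nodes of groups $2i$ and $2i+1$ (modulo $g$). The optional
links are $x_{j-1,\pi}\to x_{j,\pi}$ for $1\le j\le m+1$, the links
\[
z_{j,\pi-1}\to z_{j,\pi},\qquad z_{j,\pi-1}\to x_{j,\pi},\qquad
x_{j,\pi}\to z_{j,\pi}\qquad(1\le j\le m),
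\]
and $x_{j-1,\pi}\to z_{j,\pi}$ whenever $\pi$ satisfies clause $j$.

Given a good tour, call $\pi$ \emph{active} at $j$ if $x_{j-1,\pi}$ sends its link
to $x_{j,\pi}$ or $z_{j,\pi}$. In each group exactly one $\pi$ is active at $1$.
For $j\le m$ the nodes $x_{j,\pi}$ and $z_{j,\pi}$ together receive two links,
exactly one of them from $z_{j,\pi-1}$. So $\pi$ is inactive at $j$ if and only if
$x_{j,\pi}\to z_{j,\pi}$ is used, that is, if and only if $\pi$ is inactive at
$j+1$. The active pairs are therefore the same in all layers, and they define a
truth assignment. If it violated clause $j$, then every $z_{j,\pi-1}$ would be
joined to $z_{j,\pi}$ directly or through $x_{j,\pi}$. Together with $\omega_j$
this would give a subtour. So the formula is satisfied.

Conversely, take a satisfying assignment. For each of its $g$ pairs $\pi$ use the
path $x_{0,\pi}\to\cdots\to x_{m+1,\pi}$. With the cities $a_i$ and $b_i$ these
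paths form one cycle. The other nodes of layer $j$, taken in order, form a cycle
with $\alpha_j$ and $\omega_j$. For each $j$ pick one of the $g$ pairs $\pi$ that
satisfies clause $j$, and replace $x_{j-1,\pi}\to x_{j,\pi}$ and
$z_{j,\pi-1}\to z_{j,\pi}$ by $x_{j-1,\pi}\to z_{j,\pi}$ and
$z_{j,\pi-1}\to x_{j,\pi}$. This merges all cycles into a good tour.

For fixed $\rho$ we have $n=O(m2^{\nu/g})$ with $g=2\rho-4$, and the matrix can be
written down in time $n^2$ times a polynomial in the size of the formula. An
$O(n^{\gamma})$ algorithm with $\gamma\ge2$ therefore decides satisfiability in
time $2^{\gamma\nu/g}$ times a polynomial. For $\rho\ge4$ and $\gamma<g$ this
contradicts SETH. For $\rho=3$ the same argument works for all $\gamma<2$, because
each entry can be computed from the formula when the algorithm reads it. If
$\gamma=o(\rho)$, then $\gamma/g$ becomes arbitrarily small for large fixed
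$\rho$, which contradicts ETH.
\qed

\section{Conclusion}\label{sec:concl}

The easy and the hard colouring of~\cite{DKW} lie at opposite ends of a scale
given by the overlap. Every colouring of bounded overlap is a polynomially
solvable case of the BTSP on Van der Veen matrices, every colouring of large
overlap is hard, and under ETH the running time $n^{O(\rho)}$ is optimal up to the
constant in the exponent.

We have not optimised this constant. For the even-odd colouring itself the
$O(n^2)$ algorithm of~\cite{DKW} is faster, and it also covers the relaxed
Van der Veen matrices of that paper, which we have not treated.
Theorem~\ref{theo:eth} uses one particular family of colourings. It remains open
exactly which sequences of colourings with unbounded overlap $O(\log n)$ are
polynomially solvable.

\begin{thebibliography}{99}
\small

\bibitem{Aggarwal} A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets, B. Schieber,
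Efficient minimum cost matching using quadrangle inequality, in \emph{Proceedings
of the 33rd Symposium on Foundations of Computer Science}, 1992.

\bibitem{BSurv} R.E. Burkard, V.G. Deineko, R. van Dal, J.A.A. van der Veen,
G.J. Woeginger, Well-solvable special cases of the traveling salesman problem: A
survey, \emph{SIAM Review} {\bf 40}, 1998, 496--546.

\bibitem{Buss} S.R. Buss, P.N. Yianilos, Linear and $O(n\log n)$ time
minimum-cost matching algorithms for quasi-convex tours, \emph{SIAM Journal on
Computing} {\bf 27}, 1998, 170--201.

\bibitem{DKTW} V.G. Deineko, B. Klinz, A. Tiskin, G.J. Woeginger, Four-point
conditions for the TSP: The complete complexity classification, \emph{Discrete
Optimization} {\bf 14}, 2014, 147--159.

\bibitem{DKW} V.G. Deineko, B. Klinz, G.J. Woeginger, The bipartite travelling
salesman problem: A pyramidally solvable case, arXiv:2302.05161, 2023. Journal
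version in \emph{Operations Research Letters}, 2024, article 107130.

\bibitem{DW2014} V.G. Deineko, G.J. Woeginger, Another look at the shoelace TSP:
The case of very old shoes, in \emph{Fun with Algorithms}, LNCS 8496, 2014.

\bibitem{Firman} O. Firman, G. Gutowski, M. Kryven, Y. Okada, A. Wolff, Bounding
the treewidth of outer $k$-planar graphs via triangulations, arXiv:2408.04264, 2024.

\bibitem{Garcia} A. Garc\'{\i}a, J. Tejel, Polynomially solvable cases of the
bipartite traveling salesman problem, \emph{European Journal of Operational
Research} {\bf 257}, 2017, 429--438.

\bibitem{Garey} M.R. Garey, D.S. Johnson, \emph{Computers and Intractability},
Freeman, San Francisco, 1979.

\bibitem{Halton} J.H. Halton, The shoelace problem, \emph{The Mathematical
Intelligencer} {\bf 17}, 1995, 36--41.

\bibitem{HIMW} R. Hickingbotham, F. Illingworth, B. Mohar, D.R. Wood, Treewidth,
circle graphs and circular drawings, arXiv:2212.11436, 2022.

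\bibitem{IP} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT,
\emph{Journal of Computer and System Sciences} {\bf 62}, 2001, 367--375.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly
exponential complexity?, \emph{Journal of Computer and System Sciences} {\bf 63},
2001, 512--530.

\bibitem{Mis} M. Misiurewicz, Lacing irregular shoes, \emph{The Mathematical
Intelligencer} {\bf 18}, 1996, 32--34.

\bibitem{PW} M. P\u{a}tra\c{s}cu, R. Williams, On the possibility of faster SAT
algorithms, in \emph{Proceedings of the 21st ACM-SIAM Symposium on Discrete
Algorithms}, 2010, 1065--1075.

\bibitem{Veen} J.A.A. van der Veen, A new class of pyramidally solvable symmetric
traveling salesman problems, \emph{SIAM Journal on Discrete Mathematics} {\bf 7},
1994, 585--592.

\end{thebibliography}
\end{document}
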